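# Continuous Expansion Moves in Cyclic Order: The Sharp Optimality Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Potts model, a labeling that no α-expansion improves has at most twice the optimal energy. On a finite graph the expansion algorithm must stop at such a labeling. In the continuous setting it need not stop, and we show that the factor two can then be lost.

We consider exact expansion moves in a fixed cyclic order, with nonnegative data terms and an arbitrary initial labeling. For $k\ge4$ labels, the worst-case ratio between the limiting energy and the optimum is exactly $1+\frac2k\lfloor k^2/4\rfloor$, which is $k/2+1$ for even $k$. For three labels it is $2$. The upper bounds hold in every dimension and for anisotropic metrics. The lower bounds hold for Euclidean length on every bounded Lipschitz domain in the plane, with bounded piecewise smooth data and a unique optimal move at every step.

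## 1. Introduction

The α-expansion algorithm of Boykov, Veksler and Zabih [3] reduces multi-class segmentation to a sequence of binary problems. Olsson, Byröd, Overgaard and Kahl [10] carried it over to the continuous Potts model. They showed that each move is a convex problem, and that a local minimum with respect to expansion moves is within a factor two of the optimum.

To use this bound one has to reach a local minimum, or at least approach one. On a graph this is automatic, since there are finitely many labelings. In this paper we determine what is guaranteed in the continuum when the labels are visited cyclically. Put

$$\rho_3=2,\qquad \rho_k=1+\frac2k\Big\lfloor\frac{k^2}{4}\Big\rfloor\quad(k\ge4),\tag{1}$$

so that $\rho_4=3$, $\rho_5=17/5$ and $\rho_6=4$. We prove two results.

- **A bound for the iteration.** From any initial labeling, the limiting energy is at most $\rho_k$ times the optimum. For $k\ge4$ this bound already holds after two sweeps over the labels.

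- **A matching example.** The constant $\rho_k$ cannot be lowered. For $k\ge4$ we construct planar data and an initial labeling for which every move is unique and strictly decreases the energy, and yet the energy stays above $\rho_k-\varepsilon$ times the optimum forever.

For $k\ge4$, then, infinitely many sweeps are no better than two in the worst case. This does not contradict the bound in [10], which concerns local minima and does not specify an order of the labels. It shows that the bound does not extend to the cyclic algorithm.

Continuous binary moves were also used by Trobin et al. [13], and their theoretical performance has been described as similar to that of discrete moves [9]. Lellmann, Lenzen and Schnörr [8] note that the bound of [10] refers to fixed points. They obtain a factor two in expectation by a different method, the randomized rounding of a convex relaxation. In the discrete setting, Lang et al. [6] refine the analysis of local minima, and Veksler [14] proves a one-pass bound for hierarchical fusion. We know of no earlier determination of the worst-case ratio for the cyclic continuous iteration.

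Our example is in the spirit of Powell's example [11], in which exact cyclic coordinate descent circles among non-stationary points; see also [2]. Those constructions design the whole objective function. Here the regularizer is Euclidean length, and each move is a global minimization over sets of finite perimeter. We certify the moves by flows, following the ideas of continuous max flow [12], paired calibrations [7] and the primal-dual view of expansion moves [5].

## 2. Continuous Expansion Moves

Let $\Omega$ be a bounded Lipschitz domain, and let the labels be the integers modulo $k$. A *labeling* $l$ is a partition of $\Omega$ into sets $S_\alpha=\{l=\alpha\}$ of finite perimeter, taken up to null sets. Let $J_l\subset\Omega$ be its interface, $\nu$ the unit normal and $\mathcal H$ the surface measure. The energy is

$$E(l)=\int_{J_l}\sqrt{\nu^TA(x)\nu}\,d\mathcal H+\int_\Omega g_{l(x)}(x)\,dx.\tag{2}$$

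Here $A$ is continuous, bounded and uniformly positive definite, and the $g_\alpha$ are nonnegative and integrable. We write $E^d$ for the second term, and $E_G$ for the energy within an open set $G$. In [10] each interface is counted twice and the data carry a weight $\lambda$. Rescaling the data removes this difference.

An *α-expansion* of $l$ is a labeling that equals $l(x)$ or $\alpha$ at each $x$. It is *optimal* if it has the least energy among all α-expansions of $l$. Optimal expansions exist by compactness and lower semicontinuity in $BV$. A *cyclic run* is a sequence $l_0,l_1,\dots$ in which $l_t$ is an optimal $t$-expansion of $l_{t-1}$. Times are read modulo $k$ when they denote labels, and $\equiv$ means congruence modulo $k$. The energy is nonincreasing along a run.

### 2.1. The Main Results

**Theorem 2.1 (Upper Bound)** *Let $k\ge3$. In any dimension, every cyclic run satisfies*

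$$\lim_{t\to\infty}E(l_t)\le\rho_k\min E.$$

*If $k\ge4$, then already $E(l_{2k-1})\le\rho_k\min E$.*

**Theorem 2.2 (Lower Bound)** *Let $k\ge3$ and $\varepsilon>0$. Let $\Omega\subset\mathbf R^2$ be any bounded Lipschitz domain, and let $A=I$. There are bounded nonnegative data and an initial labeling from which the cyclic run is unique and satisfies*

$$\lim_{t\to\infty}E(l_t)>(\rho_k-\varepsilon)\min E.$$

*The data are smooth off finitely many segments and circular arcs. If $k\ge4$, every move strictly decreases the energy, and $l_t$ does not converge in $L^1$.*

### 2.2. A Calibration Identity

We use standard facts on traces and the Gauss–Green formula for $BV$ functions [1]. Let $A=I$, and let $l$ be a labeling of a bounded planar domain $G$ that does not use the label $\alpha$. Suppose that its interface $\Gamma$ is a finite network of $C^1$ curves, compactly contained in $G$ and meeting at positive angles.

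Let $z$ be a vector field that is Lipschitz on each component of $G\setminus\Gamma$ and vanishes near $\partial G$. On the two sides of $\Gamma$, let $z^\pm$ be the normal component of $z$ pointing away from $\Gamma$. If $m$ is an α-expansion of $l$ and $u$ is the indicator function of $\{m=\alpha\}$, then

$$\begin{aligned}E_G(m)-E_G(l)={}&\int_{G\setminus\Gamma}\big(|Du|+z\cdot Du\big)+\int_\Gamma\big(z^+u^++z^-u^--u^+u^-\big)\,d\mathcal H\\&+\int_{G\setminus\Gamma}u\,(g_\alpha-g_l+\operatorname{div}z)\,dx.\end{aligned}\tag{3}$$

For $z=0$, this says that an old interface disappears exactly where both of its sides are relabeled. The terms containing $z$ add up to zero by Gauss–Green.

The first integral in (3) is nonnegative if $|z|\le1$. The second is nonnegative if $z^\pm\ge0$ and $z^++z^-\ge1$.

## 3. Optimality Bound for Cyclic Runs

In this section we prove Theorem 2.1. Let $l^*$ be a minimizer with classes $S^*_\beta$, and let $\mu$ be the weighted surface measure in (2) on $J_{l^*}$.

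We will glue labelings together along $J_{l^*}$, using the following facts [1, Theorems 3.77, 3.84 and 4.17]. Up to an $\mathcal H$-null set, each point is a density point of one $S^*_\beta$ or lies on the interface of exactly two classes. If $m$ agrees with a labeling $m^\beta$ on each $S^*_\beta$, then $m$ is a labeling. At density points of $S_\beta^*$ it has the interface of $m^\beta$, and its trace on $J_{l^*}$ from within $S^*_\beta$ is that of $m^\beta$.

**STEP I. One sweep.** Consider the moves $s+1,\dots,s+k$, and let $t_\beta$ be the one that expands $\beta$. For $t$ in this range, define $m_t$ on $S^*_\beta$ by

$$m_t=\begin{cases}l_{t-1}&\text{if }t_\beta<t,\\ \beta&\text{if }t_\beta=t,\\ l_t&\text{if }t_\beta>t.\end{cases}$$

This is a $t$-expansion of $l_{t-1}$, so

$$0\le\sum_{t=s+1}^{s+k}\big(E(m_t)-E(l_t)\big).\tag{4}$$

On the density points of $S^*_\beta$, the sum telescopes to the energy of $l^*$ there minus that of $l_{s+k}$.

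Now take a point of $J_{l^*}$ whose two labels are expanded at times $a<b$. Let $x_t$ and $y_t$ be the traces of $l_t$ from the sides of $a$ and $b$, respectively. Put $c_t=[x_t\ne y_t]$, where brackets denote truth values. The terms of (4) with $t<a$ vanish at this point, and those with $t>b$ add up to $c_b-c_{s+k}$. The total is therefore $W(a,b)-c_{s+k}$, where

$$W(a,b)=\big([y_a\ne a]-c_a\big)+\sum_{a<t<b}\big([x_{t-1}\ne y_t]-c_t\big)+[x_{b-1}\ne b].\tag{5}$$

Thus (4) gives

$$E(l_{s+k})\le E^d(l^*)+\int_{J_{l^*}}W(a,b)\,d\mu,\qquad W(a,b)\le b-a+1.\tag{6}$$

**STEP II. Averaging.** Suppose two labels differ by $r$ modulo $k$, where $0<r<k$. As $s$ runs through $0,\dots,k-1$, the gap $b-a$ equals $r$ for $k-r$ values of $s$, and equals $k-r$ for the other $r$ values. Its mean is

$$\frac{2r(k-r)}k\le\frac2k\Big\lfloor\frac{k^2}4\Big\rfloor.$$

Averaging (6) and using $E(l_{2k-1})\le E(l_{s+k})$ proves the theorem for $k\ge4$.

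**STEP III. Three labels.** When $k=3$, any two labels are expanded at consecutive times $p,p+1$, and again every three steps. Three successive values of $s$ then contribute

$$2W(p,p+1)+W(p+1,p+3).$$

We claim that this is at most $6$. By (6), we only need to consider the case $W(p+1,p+3)=3$.

In that case all three terms of (5) equal one. The two traces at time $p+1$ are therefore equal and differ from the label $p+1$. One of them changes at time $p+2$, so they also differ from the label $p+2$. Hence both equal $p$, and they already did so at time $p$. This gives $W(p,p+1)\le1$, and the claim follows.

Averaging (6) over $s=0,\dots,N-1$ and letting $N\to\infty$, we obtain $\lim E(l_t)\le2E(l^*)$. ∎

## 4. A Triple Junction That Never Stops

From now on we work in the plane with $A=I$. We first build a three-label instance in which two labels take turns moving a triple junction forever. We call it a *clock*.

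**The construction.** Let $D_0,D_1,D_2$ be mutually tangent open unit discs, placed symmetrically about the origin $O$. Let $T$ be the closed curvilinear triangle between them. Throughout this section, $\{a,b,c\}=\{0,1,2\}$. Let $Q_a$ be the point where $D_b$ and $D_c$ touch, and put $e_a=Q_a/|Q_a|$.

Let $T'$ be the mirror image of $T$ in the line through the centers of $D_1$ and $D_2$. Let $K$ be the open disc of radius $10$ about $Q_0$, and put

$$Z=K\setminus(\overline D_1\cup\overline D_2\cup T\cup T').$$

The *home regions* of the labels $0,1,2$ are $Z,D_1,D_2$, respectively. Each is a union of open unit discs compactly contained in $K$. The data term $\gamma_a$ of label $a$ is zero on its home region and on $T\cup T'$. Elsewhere it equals a large constant $M$.

For $P$ near $O$ we define a path $\Gamma_a(P)$ in $T$ from $P$ to $Q_a$. Of the two circles through $Q_a$, take the one on the same side of the line $OQ_a$ as $P$. The path follows the tangent from $P$ that touches this circle near $Q_a$, and then follows the circle to $Q_a$. If $P$ lies on the line $OQ_a$, the path is a segment. As $P\to O$, the path converges in $C^1$ to the segment $OQ_a$.

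The three paths cut $T$ into three parts. Let $Y(P)$ be the labeling of $K$ that gives each label its home region, and gives label $a$ the part of $T$ between $\Gamma_b(P)$ and $\Gamma_c(P)$. On $T'$ we always use the mirror image of the partition with $P=O$.

**Proposition 4.1 (Clock)** *For all sufficiently large $M$ there are points $P_0,P_1,\dots$ near $O$ such that $E_K(Y(P_j))$ is strictly decreasing and the following hold.*

*(i) For $a\in\{0,1,2\}$, the unique optimal $a$-expansion of $Y(P_j)$ is $Y(P_{j+1})$ if $a=j\bmod2$, and is $Y(P_j)$ otherwise.*

*(ii) For an additional label with constant data term $M$, the unique optimal expansion of $Y(P_j)$ is $Y(P_j)$.*

*(iii) The class $0$ of $Y(P_j)$ is a connected open set, up to a null set, and contains all points of $K$ near $\partial K$.*

**The length functions.** Let $H\supset T$ be the triangle with vertices $Q_0,Q_1,Q_2$. For $x\in H$, take the circle through $Q_a$ on the same side of $OQ_a$ as $x$. Use polar coordinates $(r,\theta)$ about its center, with $\theta\ge0$ measured from $Q_a$. Put $\tau=\sqrt{\max(r^2-1,0)}$ and

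$$f_a=\theta+\tau-\arctan\tau,\qquad\text{so that}\qquad\nabla f_a=\frac{e_\theta+\tau e_r}{r}.\tag{7}$$

On the line $OQ_a$, both choices of circle give the same value and the gradient $-e_a$. Hence $f_a\in C^1(H)\cap W^{2,1}(H)$.

On $T$ we have $|\nabla f_a|=1$. The path $\Gamma_a(P)$ has unit tangent $-\nabla f_a$ and length $f_a(P)$. In the interior of $T$ the function $f_a$ is $C^2$, and

$$\nabla^2f_a=\tau^{-1}\big(I-\nabla f_a\nabla f_a^T\big),\qquad\Delta f_a=\tau^{-1}>0.\tag{8}$$

Since $H$ is convex, $f_a$ is a limit of smooth functions in $C^1\cap W^{2,1}$. We may therefore apply Gauss–Green to $\nabla f_a$, and to its rotation by a right angle, on subsets of $T$ of finite perimeter.

The interface of $Y(P)$ in $T$ has length $F(P)$, where $F=f_0+f_1+f_2$. By (7) and (8),

$$\nabla F(O)=0,\qquad\nabla^2F(O)=\tfrac{3\sqrt3}2I.\tag{9}$$

**Proof of Proposition 4.1.** Part (iii) follows from the construction. We prove the rest in five steps.

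**STEP I. Lengths along a path.** Let a prime denote the derivative along $\Gamma_a(P)$ towards $Q_a$, so that $f_a'=-1$. Suppose first that $P=O$. Then $f_b'=f_c'=1/2$ at $O$, and by (8) both exceed $1/2$ on the rest of the path.

Fix a small disc about $O$ on which $F$ is uniformly convex. For $P$ close enough to $O$, continuity gives $f_b',f_c'>0$ on all of $\Gamma_a(P)$, and $F'>0$ outside the small disc. Inside that disc the path is straight, so $F'$ is strictly increasing there.

Thus $F$ has a unique minimum point $\widehat P$ on $\Gamma_a(P)$, possibly $P$ itself, with $F'<0$ before it and $F'>0$ after it. Also $|\widehat P|=O(|P|)$.

The labeling $Y(\widehat P)$ is an $a$-expansion of $Y(P)$. Indeed, $\Gamma_a(\widehat P)\subset\Gamma_a(P)$. If $\widehat P\ne P$, the path $\Gamma_b(\widehat P)$ enters the old class $c$. It cannot cross $\Gamma_b(P)$, because two paths of this family that meet coincide from then on. The same holds with $b$ and $c$ exchanged.

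**STEP II. The optimal move.** Let $m$ be an optimal $a$-expansion of $Y(P)$, and let $u$ be the indicator function of the relabeled set. For a unit disc $D$, Gauss–Green with the radial field gives

$$\int_{\partial D}u\,d\mathcal H\le|Du|(D)+2\int_Du\,dx,$$

where the trace is taken from inside. If $D$ lies in the home region of $b$ or $c$, undoing the move in $D$ therefore saves at least $(M-2)\int_Du$. For $M>2$ it follows that $m=Y(P)$ outside $T\cup T'$.

The two triangles meet in a single point and can be treated separately. Let $U_c\subset T$ be the set that changes from $c$ to $a$. Split its reduced boundary into the part $X_c$ on $\Gamma_b(P)$, the part $V_c$ on $\Gamma_a(P)$, and the remainder $L_c$. Define $U_b,X_b,V_b,L_b$ symmetrically. The change of energy in $T$ is

$$\Delta E=\mathcal H(L_b)-\mathcal H(X_b)+\mathcal H(L_c)-\mathcal H(X_c)-\mathcal H(V_b\cap V_c).$$

The tangential derivative of $f_b$ integrates to zero over the boundary of $U_c$. We use the orientation in which the boundary of class $c$ runs from $Q_b$ through $P$ to $Q_a$. This gives

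$$\mathcal H(X_c)+\int_{V_c}f_b'\le\mathcal H(L_c),\tag{10}$$

with equality only if $\nabla f_b$ is tangent to $L_c$ almost everywhere. Adding the symmetric inequality and using Step I, we get

$$\Delta E\ge\int_{V_c}f_b'+\int_{V_b}f_c'-\mathcal H(V_b\cap V_c)\ge\int_{V_b\cap V_c}F'\ge F(\widehat P)-F(P).\tag{11}$$

In $T'$ the same argument applies with $P=\widehat P=O$. Hence $Y(\widehat P)$ is optimal.

**STEP III. Uniqueness.** Both $m$ and $Y(\widehat P)$ must give equality in (10) and (11). For both, $V_b$ and $V_c$ therefore equal the segment $P\widehat P$ up to null sets.

Let $X$ be the symmetric difference of their two sets $U_c$. The reduced boundary of $X$ has no part of positive length on $\Gamma_a(P)$, and $\nabla f_b$ is tangent to the rest of it. Thus $\int_X\Delta f_b\,dx=0$, and $X$ is null by (8). The same applies to $U_b$ and to $T'$, so $m=Y(\widehat P)$.

**STEP IV. The orbit.** Let $\{a,b\}=\{0,1\}$. Call $P$ *ready for $a$* if

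$$\nabla F(P)\cdot\nabla f_b(P)=0\qquad\text{and}\qquad P\cdot e_a<0.$$

By (9) and the intermediate value theorem, every small circle about $O$ contains such a point. For these points, as $P\to O$, (9) gives

$$P\cdot e_b=o(|P|),\qquad P\cdot e_a=-\big(\tfrac{\sqrt3}2+o(1)\big)|P|,\qquad P\cdot e_2=\big(\tfrac{\sqrt3}2+o(1)\big)|P|.$$

The initial slope of $F$ is therefore zero on $\Gamma_b(P)$, positive on $\Gamma_2(P)$ and negative on $\Gamma_a(P)$. Only the label $a$ moves the junction, and it strictly lowers the energy.

The new point satisfies $\nabla F(\widehat P)\cdot\nabla f_a(\widehat P)=0$, and the direction from $P$ to $\widehat P$ is $e_a+o(1)$. Consequently,

$$\widehat P=P+\tfrac{\sqrt3}2|P|e_a+o(|P|).$$

It follows that

$$|\widehat P|=\big(\tfrac12+o(1)\big)|P|,\qquad\widehat P\cdot e_b=-\big(\tfrac{\sqrt3}4+o(1)\big)|P|.$$

So $\widehat P$ is closer to $O$ and is ready for $b$. Starting from a point $P_0$ that is ready for $0$ and close enough to $O$, we obtain (i) by induction.

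**STEP V. An additional label.** The boundary in $K$ of each class of $Y(O)$ is $C^1$, except for two corners of $120^\circ$. At a corner, the unit bisector has inward normal component $\sqrt3/2$ on both edges. A partition of unity therefore gives, for each class, a smooth field of norm at most one, compactly supported in $K$, with inward normal component at least $0.6$.

For $P$ near $O$, the same fields have inward normal component at least $1/2$ on the classes of $Y(P)$. Insert them in (3). The first two integrals are nonnegative. If $M$ exceeds the absolute values of the divergences, the third is positive unless $u=0$. This proves (ii). ∎

## 5. A Run That Stays Far from the Optimum

We now prove Theorem 2.2. Until Section 5.4, let $k\ge4$ and $d=\lfloor k/2\rfloor$, so that $2\le d\le k-2$.

The idea is as follows. There is a row of rectangles, each with a label that is almost free on it. A periodic sequence of moves shifts data cost between the rectangles at no net change of energy. Whenever the cheap label of a rectangle is due, too little cost remains there to pay for its boundary. These moves are tied with doing nothing, and we attach $k$ clocks that break every tie in favor of continuing.

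Dilating the domain and dividing the data by the same factor multiplies all energies by that factor. We may therefore assume that $\Omega$ contains a disc large enough for the whole construction. Fix $\delta\in(0,1)$ and a large multiple $n$ of $k$. Put

$$\chi(s)=\max(1-|s|,0),\qquad\varphi(s)=\max\big(0,\min(1,s,n-s)\big).$$

### 5.1. The Regions and the Flows

**Rectangles.** For $j=0,\dots,n-1$, let $r_j$ be the distance to the segment $\{10j\}\times[0,n]$, and put

$$R_j=(10j-5,10j+5)\times(0,n),\qquad C_j=(10j-1,10j+1)\times(0,n),\qquad N_j=\{r_j<7\}.$$

The cheap label of $R_j$ will be $jd$. Let $w_j=\chi(r_j-7)\nabla r_j$. Let $\omega_j$ equal $-\operatorname{div}w_j$ outside $N_j$, and zero inside.

The function $\omega_j$ is nonnegative and supported in the collar $7\le r_j\le8$. It equals $1$ on the two straight parts of this collar, so $\int\omega_j\ge2n$.

**Transport.** Define $k$-periodic sequences by $q(0)=\sigma(0)=0$ and, for $1\le s\le k-1$,

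$$q(s)=\operatorname{sgn}(k-d-s),\qquad\sigma(s)=\sum_{r=1}^s\big(\operatorname{sgn}(k-d-r)+\operatorname{sgn}(d-r)\big).$$

The summands are nonincreasing in $r$, and their sum over $1\le r\le k-1$ is zero. Hence $\sigma\ge0$ and $\sigma(-1)=0$. We also have $q(-d)=0$, and $q(s-d)=\operatorname{sgn}(s-d)$ for $1\le s\le k-1$. Therefore, for all $s$,

$$\sigma(s)-\sigma(s-1)=q(s)-q(s-d).\tag{12}$$

Exchanging the order of summation gives $\sum_{s=0}^{k-1}\sigma(s)=k(k-1)-d^2-(k-d)^2$, that is,

$$2+\frac1k\sum_{s=0}^{k-1}\sigma(s)=1+\frac{2d(k-d)}k=\rho_k.\tag{13}$$

Let $\Lambda=[-9,10n-1]\times[-9,n+9]$. Let $\psi+20$ be the distance to the segment $[-9,10n-1]\times\{-20\}$, and put

$$v=\varphi(\psi)\,(\partial_2\psi,-\partial_1\psi).$$

This field is Lipschitz, compactly supported and divergence free, with $|v|\le1$. On $\Lambda$ it equals $(\varphi(x_2),0)$.

Let $p_t(x_1)$ equal $q(t-jd)$ on $[10j-9,10j-1]$ for $j=0,\dots,n$, and interpolate linearly in between. Set

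$$y_t=\delta\,p_t(x_1)\,v\ \text{ on }\Lambda,\qquad y_t=\delta\,q(t)\,v\ \text{ elsewhere}.$$

Since $k$ divides $n$, the field $y_t$ is Lipschitz. It satisfies $|y_t|\le\delta$, and by (12),

$$-\operatorname{div}y_t=\frac\delta2\sum_j\big(\sigma(t-jd)-\sigma(t-1-jd)\big)\varphi(x_2)\mathbf 1_{C_j}.\tag{14}$$

**Rings.** For each label $i$, choose a point $c_i$. We take the closed discs of radius $14$ about these points to be disjoint from each other, from $\Lambda$ and from the support of $v$. Let $K_i$ and $B_i$ be the open discs about $c_i$ of radii $10$ and $12$. We call $B_i\setminus\overline K_i$ the *ring $i$*. Put

$$b_i=\chi(|x-c_i|-12)\,\frac{x-c_i}{|x-c_i|}.$$

Let $\eta_i^+$ equal $-\operatorname{div}b_i$ outside $B_i$, and let $\eta_i^-$ equal $\operatorname{div}b_i$ inside $B_i$. Both are extended by zero, and both are nonnegative.

### 5.2. The Data and the Labelings

Let $G=\Omega\setminus\bigcup_i\overline K_i$. On $G$ define the nonnegative functions

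$$\begin{aligned}h_t={}&\sum_j\Big(\frac\delta2\sigma(t-jd)\varphi(x_2)\mathbf 1_{C_j}+[t\not\equiv jd]\,\omega_j\Big)\\&+\sum_i\Big([t\equiv i]\,\frac{\eta_i^++\eta_i^-}2+[t\equiv i+1]\,\eta_i^+\Big).\end{aligned}\tag{15}$$

The *frozen set* $\Phi_t$ is the union of the sets $N_j$ with $jd\equiv t$ and the rings $i$ with $t\not\equiv i,i+1$. On $G$ we put

$$g_t=\begin{cases}h_t&\text{off }\Phi_t,\\1-\delta&\text{on }R_j\text{ if }jd\equiv t,\\M&\text{on the rest of }\Phi_t,\end{cases}\qquad l_t=\begin{cases}t&\text{off }\Phi_t,\\t-1&\text{on }N_j\text{ if }jd\equiv t,\\i+1&\text{on a frozen ring }i.\end{cases}\tag{16}$$

These definitions are $k$-periodic in $t$, so they give one data term for each label.

In $K_i$ we place a copy of the clock, with data

$$g_i=g_{i+1}=\gamma_0,\qquad g_{i+2}=\gamma_1,\qquad g_{i+3}=\gamma_2,$$

and data $M$ for all other labels. There $l_t$ is a copy of $Y(P_{j_i(t)})$. Its classes $1$ and $2$ carry the labels $i+2$ and $i+3$. Its class $0$ carries the label of ring $i$, which is $i$ if $t\equiv i$ and $i+1$ otherwise.

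The index $j_i(t)$ increases by one at the times $t\equiv i$ and $t\equiv i+2$, and is otherwise unchanged. We choose $j_i(0)\in\{0,1\}$ so that $j_i(t)$ is odd exactly when $t\equiv i$ or $t\equiv i+1$.

### 5.3. Verification of the Moves

**Proposition 5.1** *If $M$ is large enough, independently of $n$ and $\delta$, then for every $t\ge1$ the labeling $l_t$ is the unique optimal $t$-expansion of $l_{t-1}$, and $E(l_t)<E(l_{t-1})$.*

**Proof. STEP I. Consistency.** Call $j$ *active* if $jd\equiv t$ or $jd\equiv t-1$. Since $d\not\equiv0,\pm1$, no two consecutive indices are active. The sets $\{r_j\le8\}$ with active $j$ are therefore disjoint.

By (16), $l_t=l_{t-1}$ on $\Phi_t$. Together with Proposition 4.1, this shows that $l_t$ is a $t$-expansion of $l_{t-1}$. Note also that $l_{t-1}$ does not use the label $t$ in $G$.

The same disjointness, together with $\sigma(0)=\sigma(-1)$, gives $h_t=h_{t-1}$ on each frozen $N_j$. On a frozen ring $i$, both $h_t$ and $g_{i+1}$ vanish. Thus the data cost of $l_t$ equals $h_t$ throughout $G$, for every $t$.

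**STEP II. The calibration.** Let $jd\equiv t$. On $R_j$, the function $h_{t-1}$ is the indicator function of at most two vertical strips of width one, coming from $\omega_{j\pm1}$. Integrating it in $x_1$ from the initial value $-1$ gives a horizontal field $\zeta_j$ on $R_j$ with

$$|\zeta_j|\le1,\qquad\operatorname{div}\zeta_j=h_{t-1}.$$

Extend it by a cutoff to a field supported in $\{r_j<6\}$, with norm at most one and an absolute Lipschitz bound.

Let $z$ be $y_t$ plus all the applicable fields in the following table.

| Curve | Condition | Field outside | Field inside |
|---|---|---|---|
| $\partial N_j$ | $t\equiv jd$ | $-w_j$ | $-w_j+\zeta_j$ |
| $\partial N_j$ | $t\equiv jd+1$ | $w_j$ | $0$ |
| $\partial B_i$ | $t\equiv i$ | $b_i/2$ | $-b_i/2$ |
| $\partial B_i$ | $t\equiv i+1$ | $b_i/2$ | $b_i/2$ |
| $\partial B_i$ | $t\equiv i+2$ | $-b_i$ | $-b_i$ |
| $\partial B_i$ | all other $t$ | $0$ | $-b_i$ |

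The interface $\Gamma$ of $l_{t-1}$ in $G$ consists of the curves in rows 2, 3 and 6. The field is continuous across the other curves. We apply (3) with $l=l_{t-1}$ and check its three integrals.

*First integral.* In row 1, $y_t$ vanishes on $\{r_j\le8\}$, because $q(0)=q(-d)=0$. In row 2 we have $q(1)=1$ and $q(1-d)=-1$. On the collars of $\partial N_j$, therefore, $y_t=-\delta\varphi(x_2)\nabla r_j$, which is opposite in direction to $w_j$. It follows that $|z|\le1$ everywhere, and that $|z|<1$ off $\overline\Phi_t\cup\Gamma$.

*Second integral.* In rows 2, 3 and 6, the outer and inner normal components $(z^+,z^-)$ are, respectively,

$$\big(1-\delta\varphi(x_2),\ \delta\varphi(x_2)\big),\qquad\big(\tfrac12,\tfrac12\big),\qquad(0,1).\tag{17}$$

They are nonnegative and add up to one.

*Third integral.* By (14) and (15), we have $h_t-h_{t-1}=-\operatorname{div}z$ off $\Phi_t$. The coefficient $g_t-h_{t-1}+\operatorname{div}z$ thus vanishes there. On $R_j$ with $jd\equiv t$ it equals $1-\delta$. On the rest of $\Phi_t$ it is positive for large $M$, since $h_{t-1}$ and $\operatorname{div}z$ are bounded independently of $n$ and $\delta$.

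All three integrals are therefore nonnegative. They all vanish for $u=\mathbf 1_{G\setminus\Phi_t}$. Indeed, the new interfaces are the curves in rows 1 and 5, where $z$ is the inward unit normal, and the second integrand vanishes by (17). Hence every $t$-expansion $m$ of $l_{t-1}$ satisfies

$$E_G(m)\ge E_G(l_{t-1})=E_G(l_t).\tag{18}$$

**STEP III. The case of equality.** Suppose equality holds in (18). The third integral forces $u=0$ on $\Phi_t$. The first forces $u$ to be constant on each component of $G\setminus(\overline\Phi_t\cup\Gamma)$. These components are ring $t$, the sets $N_j$ with $jd\equiv t-1$, and one outer component, which contains ring $t-1$.

Suppose in addition that $u=1$ on ring $t$. The values $(\frac12,\frac12)$ in (17) then force $u=1$ on the outer component. Since $1-\delta\varphi>0$, they are followed by $u=1$ on each $N_j$ with $jd\equiv t-1$. Thus $m=l_t$ on $G$.

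**STEP IV. The clocks.** If $t\not\equiv i,i+1$, Proposition 4.1 shows directly that $l_t$ is the unique optimal $t$-expansion within $K_i$.

If $t\equiv i$ or $t\equiv i+1$, let $m$ be a $t$-expansion of $l_{t-1}$, and merge its labels $i$ and $i+1$ in $K_i$. The result is a $0$-expansion of the clock. Merging preserves the data cost and removes the interface between these two labels. Proposition 4.1 therefore gives $E_{K_i}(m)\ge E_{K_i}(l_t)$.

Equality requires the merged labeling to be $Y(P_{j_i(t)})$. It also requires the connected class $0$ to carry a single label. When $t\equiv i$ this class has strictly grown, so that label must be $t$.

**STEP V. Conclusion.** We have

$$E(m)=E_G(m)+\sum_iE_{K_i}(m)+\sum_i\mathcal H(J_m\cap\partial K_i).$$

The labeling $l_t$ minimizes every term, the last ones being zero. It is therefore optimal, and any other optimal $m$ also minimizes every term.

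By Step IV, such an $m$ gives the label $t$ to class $0$ in $K_t$. It has no jump on $\partial K_t$, so $u=1$ on ring $t$. Step III gives $m=l_t$ on $G$. There is also no jump on $\partial K_{t-1}$, so class $0$ in $K_{t-1}$ has the label $t$. Hence $m=l_t$ everywhere.

Finally, the energy is unchanged in $G$, does not increase in any clock, and strictly decreases in $K_t$. ∎

### 5.4. Proof of the Lower Bound

**Four or more labels.** By Proposition 5.1, $(l_t)$ is the unique cyclic run from $l_0$. It does not converge in $L^1$, since $l_t\equiv t$ near $\partial\Omega$.

For each $j$, either $h_t$ contains the term $\omega_j$, or the interface of $l_t$ contains $\partial N_j$. Either way the contribution is at least $2n$. Since $\int\varphi=n-1$, we get

$$E(l_t)\ge\sum_{j=0}^{n-1}\big(2n+\delta(n-1)\sigma(t-jd)\big).$$

Averaging over $k$ consecutive times and using (13) gives

$$\lim_{t\to\infty}E(l_t)\ge\delta\rho_k\,n(n-1).\tag{19}$$

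Compare this with the labeling that equals $jd$ on $R_j$ and $0$ elsewhere. Its interface has length at most $n^2+O(n)$, and its data cost on the rectangles is $10(1-\delta)n^2$. Outside the rectangles, $g_0$ is bounded independently of $n$ and vanishes off a set of area $O(n)$. Thus

$$\min E\le\big(1+10(1-\delta)\big)n^2+O(n),\tag{20}$$

where the implied constant depends only on $k$. Taking $\delta$ close to $1$ and then $n$ large proves the theorem for $k\ge4$.

**Three labels.** Here a local minimum suffices. Let $g_2=\delta/5$ on the rectangles $R_j$, and zero elsewhere. For $a=0,1$, let $g_a=0$ on the rectangles with $j\bmod2=a$, and $M$ elsewhere.

To check an $a$-expansion of the constant labeling $2$, use (3) with $z=((x_1-10j)/5,0)$ on each $R_j$ with $j\bmod2=a$, cut off within $\{r_j<6\}$. We can keep $|z|\le1$, and the coefficient in the third integral is positive everywhere for large $M$.

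Every nontrivial expansion therefore increases the energy. The run from this labeling is constant, with energy $2\delta n^2$. Labeling the rectangles alternately by $0$ and $1$, and the rest by $2$, costs $n^2+O(n)$. This completes the proof of Theorem 2.2. ∎

**Remark.** (a) The binary minimizer of every move in the example is unique. By the thresholding theorem of [10], it is also the unique solution of the relaxed move. No choice of threshold, tie-breaking rule or stopping time improves the result.

(b) The cyclic order matters. For any labeling $l$, let $l^\alpha$ equal $\alpha$ on $S^*_\alpha$ and $l$ elsewhere. The computation behind the factor two in [3, 10] gives

$$\sum_\alpha\big(E(l^\alpha)-E(l)\big)\le2E(l^*)-E(l).$$

If each label is drawn independently and uniformly, the expected energy after $t$ moves is therefore at most $2E(l^*)+(1-1/k)^tE(l_0)$. This is a standard local search argument; compare [4]. Theorem 2.2 shows that the cyclic order loses a further factor of about $k/4$ in the worst case, even with unlimited time.

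(c) The example uses a chosen initial labeling, exact moves and exactly balanced data. We make no claim that the infinite run survives perturbation of the data.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 23(11), 2001.

[4] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *ACM Symposium on Theory of Computing*, 2000.

[5] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(8), 2007.

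[6] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). arXiv:2011.03639, 2020.

[7] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific Journal of Mathematics*, 166(1), 1994.

[8] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974, 2011.

[9] J. Lellmann and C. Schnörr. Continuous multiclass labeling approaches and algorithms. arXiv:1102.5448, 2011.

[10] C. Olsson, M. Byröd, N. C. Overgaard, and F. Kahl. Extending continuous cuts: Anisotropic metrics and expansion moves. In *International Conference on Computer Vision*, 2009.

[11] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[12] G. Strang. Maximal flow through a domain. *Mathematical Programming*, 26(2):123–143, 1983.

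[13] W. Trobin, T. Pock, D. Cremers, and H. Bischof. Continuous energy minimization via repeated binary fusion. In *European Conference on Computer Vision*, 2008.

[14] O. Veksler. Efficient parallel optimization for Potts energy with hierarchical fusion. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2015.
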